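# Regret of Reweighted Dual Averaging from a Triangle Inequality

Claude

*Autonomous unpublished manuscript*

## Abstract

Reweighted Regularized Dual Averaging (RDA) learns sparse linear models with a penalty that is recomputed from every iterate. Jumutc and Suykens bounded the regret of its $l_1$ version by $(\gamma D+G^2/\gamma)\sqrt t$, using the smoothness of conjugate functions. Later general analyses give the same bound through the stability of strongly convex minimization. We derive it directly from the soft-thresholding formula: we write one triangle inequality between real numbers, square it and sum. The proof needs no conjugates, strong convexity or optimality conditions, and it does not use the fact that the iterates minimize anything. We also obtain the relaxed bound and the two logarithmic bounds for the $l_2$ version with their original constants, after correcting a factor of 2 in the $l_2$ pseudocode. Finally, we show that the assumptions on consecutive penalty values can be dropped at a cost independent of $t$.

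*Keywords:* dual averaging, regret, reweighting, soft thresholding, sparsity.

## 1. Introduction

Learning from a stream of high-dimensional examples calls for cheap updates and for models with few non-zero weights. The $l_1$-RDA method of Xiao [2], built on the dual averaging scheme of Nesterov [3], provides both by soft-thresholding the sum of past subgradients. Jumutc and Suykens [1] combined it with iterative reweighting [4], so that small coordinates are penalized more heavily than large ones.

The main guarantee in [1] is Theorem 1, an $\mathcal O(\sqrt t)$ regret bound for the reweighted $l_1$ method. Theorem 2 relaxes its hypothesis, and Theorems 3 and 4 are the counterparts for a reweighted $l_2$ penalty.

Our aim is a simpler proof of these results, whose numbering we keep. The idea is that in each coordinate the rescaled new iterate is either zero or shorter than the outcome of a plain gradient step, by at least the newest penalty weight. When this comparison is squared, its two cross terms are the penalty and the linearized loss. The squares of the iterates telescope.

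Section 2 reviews the existing proofs and the ideas we borrow. Section 3.1 sets up the problem, Sections 3.2 and 3.3 treat the $l_1$ method, and Sections 3.4 and 3.5 treat the $l_2$ method. Section 3.6 removes the assumptions on the penalties, and Section 4 concludes. The appendices contain the proofs, which rely on no outside result.

## 2. Related work

Existing analyses view the iterate $w_{t+1}$ as the minimizer of an accumulated, $\beta_t$-strongly convex objective $F_t$. The proofs in [1, 2, 3] work in the dual space. They introduce a gap sequence and two conjugate-type functions, compare the two functions, and use the Lipschitz continuity of the gradient of one of them.

The follow-the-regularized-leader literature offers shorter routes; see McMahan [5], Joulani, György and Szepesvári [6], Orabona [7, Section 7.8], and Siegel and Xu [8]. In particular, [6] allows penalties that depend on the iterates, and our estimate (15) can be deduced from it. The shortest proof known to us is this primal argument specialized to the present method. It has four steps:

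1. Show that the thresholding formula minimizes the non-smooth function $F_t$.
2. Use strong convexity and optimality to establish
$$F_{t-1}(w_{t+1})\ge F_{t-1}(w_t)+\tfrac{\beta_{t-1}}2\|w_{t+1}-w_t\|_2^2. \tag{1}$$
3. In every round, absorb the change in linearized loss between $w_t$ and $w_{t+1}$ into this quadratic term by Young's inequality.
4. Telescope the minimum values and compare with a fixed decision.

We replace steps 1–3 by a scalar triangle inequality and its square. Step 4 remains, and its comparison becomes $xy\le (x^2+y^2)/2$. The saving comes from using the explicit update. The general theories also cover constraints and other regularizers, which the theorems of [1] do not involve. Wang et al. [9] also use the thresholding formula, but as a perturbation of a conjugate-based bound. They pay an extra term proportional to the threshold, and their regret excludes the penalty.

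Several of our ingredients are classical. Bounding a distance through the previous nearest point and expanding the square is Blackwell's argument for approachability [10], familiar from regret matching [11]. Its connection with regularized leaders is studied in [12]. We apply it to a growing interval and use the growth to pay for the penalty. The quantity that telescopes is the value of the conjugate function in [1, 2], and its expression as a squared soft threshold is standard for sparse Kaczmarz methods [13, Section 5.2]. Our $l_2$ computation is a scalar form of the usual analysis of following the leader on quadratics [14]. Section 3.6 uses the interpretation of reweighting as linearization of a logarithmic penalty [4].

## 3. Reweighted Methods

### 3.1. Problem statement

The learner starts at $w_1=0\in\mathbb R^d$. In round $t$ it receives a convex loss $f_t$, for instance the hinge loss on an example or a mini-batch, and a subgradient $g_t\in\partial f_t(w_t)$. It also pays a penalty $\psi_t$ determined by a diagonal matrix $\Theta_t$ with entries $\theta_t^{(i)}\ge0$. We write $s_t=\sum_{\tau=1}^t g_\tau$, with $s_0=0$. The regret against a fixed $w$ is
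$$\mathbf R_t(w)=\sum_{\tau=1}^t\big(f_\tau(w_\tau)+\psi_\tau(w_\tau)-f_\tau(w)-\psi_\tau(w)\big). \tag{2}$$
By the definition of a subgradient,
$$\mathbf R_t(w)\le L_t(w)+\Delta_t, \tag{3}$$
where
$$L_t(w)=\sum_{\tau=1}^t\big(\langle g_\tau,w_\tau-w\rangle+\psi_\tau(w_{\tau+1})-\psi_\tau(w)\big),\qquad
\Delta_t=\sum_{\tau=1}^t\big(\psi_\tau(w_\tau)-\psi_\tau(w_{\tau+1})\big).$$
The hypotheses of [1] control the drift $\Delta_t$ term by term, so the task is to bound $L_t(w)$.

All our statements hold for every realization of the data and every $t\ge1$ until the method stops. Theorems 1–4 hold for arbitrary non-negative weights $\theta_t^{(i)}$.

### 3.2. Reweighted $l_1$-Regularized Dual Averaging

Fix $\lambda,\gamma,\epsilon>0$ and $\rho\ge0$. Let
$$\psi_t(w)=\lambda\|\Theta_tw\|_1,\qquad h(w)=\tfrac12\|w\|_2^2+\rho\|w\|_1,\qquad \beta_0=\gamma,\quad \beta_t=\gamma\sqrt t\ \ (t\ge1).$$
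Algorithm 1 of [1] computes its iterates by Eq. (6) of that paper. Written with sums instead of averages, and with $x_+=\max\{x,0\}$, the update is
$$\beta_tw_{t+1}^{(i)}=-\operatorname{sign}(s_t^{(i)})\big(|s_t^{(i)}|-a_t^{(i)}\big)_+,\qquad a_t^{(i)}=\rho\beta_t+\lambda\sum_{\tau=1}^t\theta_\tau^{(i)}. \tag{4}$$
This formula is also valid for $t=0$. The algorithm uses the weights $\theta_1^{(i)}=1$ and $\theta_t^{(i)}=1/(|w_t^{(i)}|+\epsilon)$ for $t\ge2$.

### 3.3. Analysis for the Reweighted $l_1$-RDA method

We begin with the main theorem.

**Theorem 1.** *Suppose that the iterates follow (4), and that $\|g_\tau\|_2\le G$ and $\psi_\tau(w_\tau)\le\psi_\tau(w_{\tau+1})$ for all $\tau\le t$. Then every $w$ with $h(w)\le D$ satisfies*
$$\mathbf R_t(w)\le\Big(\gamma D+\frac{G^2}\gamma\Big)\sqrt t. \tag{5}$$

The wording differs from [1] in two ways, neither of which weakens the result. First, [1] asks for $h(w)\le D$ on the whole space, which no finite $D$ satisfies. We require it only of the comparator, in line with the set $\mathcal F_D$ in the proof there.

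Second, [1] bounds $g_\tau$ in the dual of a norm for which $h$ is 1-strongly convex. Restricting $h$ to the open positive orthant shows that any such norm is at most $\|\cdot\|_2$. Hence $\|g_\tau\|_2\le\|g_\tau\|_*$, and the Euclidean statement covers all these norms.

The next theorem allows the penalty to decrease slightly between iterates.

**Theorem 2.** *Suppose that the iterates follow (4), and that $\|g_\tau\|_2\le G$ and $\psi_\tau(w_\tau)-\psi_\tau(w_{\tau+1})\le\nu/\tau$ for all $\tau\le t$, where $\nu\ge0$. Then every $w$ with $h(w)\le D$ satisfies*
$$\mathbf R_t(w)\le\nu\log t+\Big(\gamma D+\frac{G^2}\gamma\Big)\sqrt t. \tag{6}$$

Both proofs are in Appendix A. The derivation of (6) in [1] uses the false estimate $\sum_{\tau=1}^t1/\tau\le\log t$. The stated bound is still correct, because the first round contributes no positive drift.

### 3.4. Reweighted $l_2$-Regularized Dual Averaging

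Now let $\psi_t(w)=\lambda\|w\|_2^2+\|\Theta_t^{1/2}w\|_2^2$, with $\theta_1^{(i)}=1$ and $\theta_t^{(i)}=1/((w_t^{(i)})^2+\epsilon)$ for $t\ge2$. Eq. (11) of [1] defines $w_{t+1}$ as the minimizer of $\langle s_t,w\rangle+\sum_{\tau\le t}\psi_\tau(w)$, that is,
$$w_{t+1}^{(i)}=-\frac{s_t^{(i)}}{2C_t^{(i)}},\qquad C_t^{(i)}=\sum_{\tau=1}^t\big(\lambda+\theta_\tau^{(i)}\big). \tag{7}$$
The truncation that [1] applies to the final solution does not enter the regret.

The pseudocode of Algorithm 2 in [1] omits the factor 2 in (7). We follow the defining equation, as the proofs in [1] do. This correction is necessary: Appendix B gives an example in which the printed update satisfies the hypotheses below and has linear regret.

### 3.5. Analysis for the Reweighted $l_2$-RDA method

**Theorem 3.** *Suppose that the iterates follow (7), and that $\|g_\tau\|_2\le G$ and $\psi_\tau(w_\tau)\le\psi_\tau(w_{\tau+1})$ for all $\tau\le t$. Then every $w$ satisfies*
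$$\mathbf R_t(w)\le\frac{G^2}{2\lambda}(1+\log t). \tag{8}$$

The hypothesis can be relaxed as before.

**Theorem 4.** *Suppose that the iterates follow (7), and that $\|g_\tau\|_2\le G$ and $\psi_\tau(w_\tau)-\psi_\tau(w_{\tau+1})\le\nu/\tau$ for all $\tau\le t$, where $\nu\ge0$. Then every $w$ satisfies*
$$\mathbf R_t(w)\le\frac{G^2}{2\lambda}+\frac{G^2+2\lambda\nu}{2\lambda}\log t. \tag{9}$$

There is no threshold here, so the proofs in Appendix B simply square the identity $s_t=s_{t-1}+g_t$.

### 3.6. Analysis without assumptions on the penalties

The conditions on $\psi_\tau(w_\tau)-\psi_\tau(w_{\tau+1})$ depend on the trajectory, and [1] supports them by numerical evidence. For the weights actually used, the total drift is always bounded. The preceding theorems do not depend on this fact.

**Theorem 5.** *Use the weights specified in Sections 3.2 and 3.4, and suppose that $\|g_\tau\|_2\le G$ for all $\tau\le t$. Then*
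$$\Delta_t\le\lambda d\log\Big(1+\frac G{\gamma\epsilon}\Big)\ \text{ for (4)},\qquad
\Delta_t\le d\log\Big(1+\frac{G^2}{4\lambda^2\epsilon}\Big)\ \text{ for (7)}. \tag{10}$$
*Consequently, (5) and (8) hold with no assumption on consecutive penalty values once the corresponding constant is added to the right-hand side.*

The proof is in Appendix C.

## 4. Conclusion

The regret bound for reweighted $l_1$-RDA follows from its update formula by squaring a triangle inequality and summing. The $l_2$ bounds follow in the same way from an identity. The particular reweighting rule plays no role in either argument. It matters only for the drift of the penalties, which it keeps bounded above uniformly in time.

## Appendix A

### Proof of Theorem 1

Fix a coordinate and omit its index. Put $z_t=\beta_tw_{t+1}$ and $P_t=z_t^2/(2\beta_t)$, so that $P_0=0$.

For $t\ge1$, (4) gives $a_t\ge a_{t-1}+\lambda\theta_t$ and $|s_{t-1}+z_{t-1}|\le a_{t-1}$. If $z_t\ne0$, then $|z_t|=|s_t|-a_t$, and the triangle inequality yields
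$$|z_t|+\lambda\theta_t\;\le\;|s_t|-|s_{t-1}+z_{t-1}|\;\le\;|z_{t-1}-g_t|. \tag{11}$$
Squaring and dropping $(\lambda\theta_t)^2$, we obtain
$$z_t^2+2\lambda\theta_t|z_t|\le(z_{t-1}-g_t)^2, \tag{12}$$
which is also true when $z_t=0$. Both sides are non-negative and $\beta_t\ge\beta_{t-1}$. We may therefore divide the left side by $2\beta_t$ and the right side by $2\beta_{t-1}$:
$$P_t+\lambda\theta_t|w_{t+1}|\le P_{t-1}-g_tw_t+\frac{g_t^2}{2\beta_{t-1}}. \tag{13}$$

For the comparator, $|s_t|\le|z_t|+a_t$ and $|z_t||w|\le P_t+\beta_tw^2/2$ give
$$-\sum_{\tau=1}^t\big(g_\tau w+\lambda\theta_\tau|w|\big)\le\big(|z_t|+\rho\beta_t\big)|w|\le P_t+\beta_t\big(\tfrac12w^2+\rho|w|\big). \tag{14}$$

Sum (13) over rounds $1,\dots,t$ and add (14). All the terms $P_\tau$ cancel, and summing over the coordinates leaves
$$L_t(w)\le\beta_th(w)+\sum_{\tau=1}^t\frac{\|g_\tau\|_2^2}{2\beta_{\tau-1}}\le\Big(\gamma D+\frac{G^2}\gamma\Big)\sqrt t. \tag{15}$$
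The last step uses $1+\sum_{\tau=1}^{t-1}\tau^{-1/2}\le2+\int_1^tx^{-1/2}\,dx=2\sqrt t$.

The hypothesis on the penalties, unused so far, gives $\Delta_t\le0$. Now (3) proves (5). □

### Proof of Theorem 2

Since $w_1=0$, the first term of $\Delta_t$ is $-\psi_1(w_2)\le0$. Hence
$$\Delta_t\le\nu\sum_{\tau=2}^t\frac1\tau\le\nu\log t. \tag{16}$$
Substituting (15) and (16) into (3) proves (6). □

## Appendix B

### Proof of Theorem 3

Fix a coordinate. Put $c_t=\lambda+\theta_t$ and $P_t=s_t^2/(4C_t)$ for $t\ge1$, and let $P_0=0$. For $t\ge2$ we have $(C_t+c_t)C_{t-1}=C_t^2-c_t^2\le C_t^2$ and $4C_{t-1}\ge4\lambda(t-1)\ge2\lambda t$. Thus (7) gives
$$P_t+c_tw_{t+1}^2=\frac{(C_t+c_t)s_t^2}{4C_t^2}\le\frac{(s_{t-1}+g_t)^2}{4C_{t-1}}\le P_{t-1}-g_tw_t+\frac{g_t^2}{2\lambda t}. \tag{17}$$
The inequality between the two ends also holds for $t=1$, where it reads $g_1^2/(2c_1)\le g_1^2/(2\lambda)$.

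For the comparator,
$$-\sum_{\tau=1}^t\big(g_\tau w+c_\tau w^2\big)=P_t-C_t(w-w_{t+1})^2\le P_t.$$
Add this to the sum of (17) over rounds $1,\dots,t$, and sum over the coordinates:
$$L_t(w)\le\sum_{\tau=1}^t\frac{\|g_\tau\|_2^2}{2\lambda\tau}\le\frac{G^2}{2\lambda}(1+\log t). \tag{18}$$
The hypothesis on the penalties gives $\Delta_t\le0$, so (3) proves (8). □

### Proof of Theorem 4

Estimate (16) holds unchanged. Substituting it and (18) into (3) proves (9). □

### The factor 2 in the update

Take $d=1$, $\lambda=\epsilon=1$ and the hinge loss $f_t(w)=(1-w)_+$, and use (7) without the factor 2. Then $\theta_t=1/(1+w_t^2)$ for every $t\ge1$. By induction, $g_t=-1$ and
$$w_{t+1}=\Big(1+\frac1t\sum_{\tau=1}^t\theta_\tau\Big)^{-1}\in[\tfrac12,1).$$
We have $w_1\le w_2$. If $w_1\le\dots\le w_t$, then $\theta_1\ge\dots\ge\theta_t$, so the running averages of the weights do not increase and $w_{t+1}\ge w_t$. The hypotheses of Theorems 3 and 4 therefore hold with $G=1$.

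The iterates converge to some $v\in[\frac12,1]$, and $1+\theta_t\to1/v$. The value of $f_t+\psi_t$ tends to $1$ at $w_t$ and to $1-v/4$ at $v/2$. Hence $\mathbf R_t(v/2)/t\to v/4\ge1/8$, and the regret is linear.

## Appendix C

### Proof of Theorem 5

Let $p=1$ for (4) and $p=2$ for (7). Fix a coordinate and put $u_\tau=|w_\tau|^p+\epsilon$. For $\tau\ge2$ we have $\theta_\tau=1/u_\tau$, so the inequality $1-x\le-\log x$ gives
$$\theta_\tau\big(|w_\tau|^p-|w_{\tau+1}|^p\big)=1-\frac{u_{\tau+1}}{u_\tau}\le\log u_\tau-\log u_{\tau+1}.$$
For $\tau=1$ the left side is non-positive. Since $u_{t+1}\ge\epsilon$, it follows that
$$\sum_{\tau=1}^t\theta_\tau\big(|w_\tau|^p-|w_{\tau+1}|^p\big)\le\log\frac{u_2}{u_{t+1}}\le\log\Big(1+\frac{|w_2|^p}\epsilon\Big).$$

For (4) we have $|w_2|\le G/\gamma$. Multiplying by $\lambda$ and summing over the coordinates gives the first bound in (10).

For (7) we have $|w_2|\le G/(2\lambda)$, and the unweighted part of the penalty contributes $-\lambda w_{t+1}^2\le0$ to the drift of the coordinate. Summing over the coordinates gives the second bound.

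The last assertion follows from (3), because (15) and (18) were derived without any assumption on consecutive penalty values. □
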